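# Dimension Dependence of Gaussian Process Thompson Sampling for Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, Gaussian process Thompson sampling (GP-TS) with $N$ noiseless evaluations is within a factor $\sqrt{\log N}$ of the minimax simple regret. We determine how its evaluation complexity depends on the dimension $d$ and the sampling scale $v$. The kernel is Matérn with smoothness $\nu$ and lengthscale proportional to $\sqrt d$, and the objective has RKHS norm at most $B$. Write $v=\lambda B/\sqrt d$. For $\nu>1$ and every $\lambda$ between a constant and $\sqrt d$, a fixed small average regret takes $d^{\Theta((\lambda^2\log\lambda)^{1/\nu})}$ evaluations. The usual scale $v=B$ thus costs $\exp(d^{1/\nu+o(1)})$ evaluations, whereas deflating the posterior by $\sqrt d$ gives polynomial complexity, also for simple regret. The key step shows that every posterior sample contains a fresh prior path multiplied by the current prediction error. For $\nu>2$, we also prove a stretched-exponential separation in best-query regret between GP-TS and its capped variant, at every objective with quadratic growth.

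## 1 Introduction

Efficient global optimization looks for the maximum of a deterministic function whose evaluations are costly. GP-TS draws a path from a Gaussian process (GP) posterior, with fluctuations multiplied by a scale $v$, and queries the maximizer of this path.

Wang, Zheng, Wang and Ng [1] recently studied GP-TS on the ball of radius $B$ in a Matérn reproducing kernel Hilbert space (RKHS). They proved the simple regret bound $O(N^{-\nu/d}\sqrt{\log N})$ and showed that the logarithm is necessary for $\nu=5/2$, $d=1$. They traced it to *Gaussian overshoot*, the excess of a sampled maximum over the posterior standard deviation, and removed it by capping the sample (GP-CTS).

These results hold the dimension fixed, so they do not say whether a budget polynomial in $d$ suffices. Their proof also makes conflicting demands on $v$. It relies on a sample being optimistic at the maximizer, which is guaranteed with probability $\Phi(-B/v)$ and suggests $v\asymp B$. However, its bound on overshoot grows like $v\sqrt d$. This raises the question: *For which sampling scales is GP-TS efficient in high dimension, and how much does overshoot cost there?*

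We take the lengthscale proportional to $\sqrt d$, so that correlations across the domain do not vanish as $d$ grows. The answer is governed by $\lambda=v\sqrt d/B$. There are three main results.

1). **Polynomial upper bounds for deflated GP-TS.** For every $\nu>0$ and accuracy $\epsilon$, GP-TS with $v\asymp B/(\epsilon\sqrt d)$ reaches expected average and simple regret $\epsilon B$ in $d^{\mathrm{poly}(1/\epsilon)}$ evaluations. At this scale $\Phi(-B/v)=e^{-\Omega(d)}$, so pointwise optimism gives no polynomial bound. We show that overshoot near the maximizer replaces it.

2). **Matching lower bounds at larger scales.** For $\nu>1$, the budget needed for a fixed small average regret is $d^{\Theta((\lambda^2\log\lambda)^{1/\nu})}$, for all $\lambda$ from a constant up to $\sqrt d$. In this range, GP-TS is polynomial exactly when $\lambda$ stays bounded.

3). **A stretched-exponential gain from capping.** Let $\nu>2$ and $v=B$. At every objective with quadratic growth, the best query of GP-TS needs $\exp(\Theta(d^{1/\nu}(\log d)^{1+1/\nu}))$ evaluations to reach regret $B/d$. GP-CTS needs $d^{O(1)}$.

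### 1.1 Related Work

**Convergence rates in fixed dimension.** Bull [2] identified the minimax rate $N^{-\nu/d}$, and Vazquez and Petit [3] showed that expected improvement attains it. We adapt their method of counting large posterior standard deviations through Gram determinants, which is also used in [1]. The cap, and the idea of proving lower bounds through overshoot, are due to [1]. Our counts reflect the known principle that about $d^j$ observations let a kernel method fit polynomials of degree $j$ [4].

**Frequentist analysis of Thompson sampling.** The analyses of GP-TS in [1, 5] use optimism at one point, as in linear bandits [6]. Further GP-TS bounds appear in [7, 8]. The closest precedent for our upper bound is that of Abeille, Janz and Pike-Burke [9]. They avoid posterior inflation in linear bandits with smooth, strongly convex action sets, and their argument rests on that geometry. Hamidi and Bayati [10] construct linear bandits in which too little inflation causes failure. Our lower bounds concern excess exploration under a standard kernel.

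**High-dimensional Bayesian optimization.** Hvarfner, Hellsten and Nardi [11] demonstrated the practical value of lengthscales of order $\sqrt d$. Fan and Pleiss [12] discuss the failure of GP-TS on sparse candidate sets. The failure proved here occurs even with exact maximization.

**Kernel algebras.** Kernels whose RKHS is an algebra, and their construction from subconvolutive weights, are studied by Giannakis and Montgomery [13]. We apply a dimension-free property of this type to posterior sampling.

## 2 Background

Let $\mathcal X=[0,1]^d$ with the normalized norm $\|x\|=\|x\|_2/\sqrt d$, so that $\mathcal X$ has diameter one. For $z\in\mathcal X$, put $\mathcal B(z,r)=\{x\in\mathcal X:\|x-z\|\le r\}$. The objective $f$ has maximum $f^*=f(x^*)$ and is observed exactly at queries $x_1,x_2,\ldots$ We consider

$$
r_N^{\mathrm{best}}=f^*-\max_{n\le N}f(x_n)
\ \le\
r_N^{\mathrm{avg}}=f^*-\frac1N\sum_{n=1}^Nf(x_n).
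$$

### 2.1 The Matérn Kernel in High Dimension

Fix $\nu,\ell>0$ and put $a=\nu/(2\ell^2)$. The unit-variance Matérn kernel with lengthscale $\ell\sqrt d$ is the Gaussian mixture

$$
k=\int_0^\infty k^t\,\phi(t)\,dt,\qquad
k^t(x,y)=e^{-t\|x-y\|^2},\qquad
\phi(t)=\frac{a^\nu}{\Gamma(\nu)}t^{-\nu-1}e^{-a/t}.
\tag{1}
$$

The probability density $\phi$ does not depend on $d$. Unless stated otherwise, **all constants depend only on $\nu$ and $\ell$**. The values of $c,C>0$ may change between occurrences.

Write $k_x=k(x,\cdot)$. Then $\|k_x-k_y\|_{\mathcal H_k}=\rho(\|x-y\|)$, where

$$
\rho(r)^2=2\int_0^\infty(1-e^{-tr^2})\phi(t)\,dt.
$$

The function $\rho$ is continuous and increasing, and $\rho(r)^2$ is concave in $r^2$. Hence

$$
\rho(\theta r)\ge\theta\rho(r)\quad(0\le\theta\le1),\qquad
\rho(r+r')\le\rho(r)+\rho(r').
\tag{2}
$$

Set $\zeta=1$ if $\nu>1$ and $\zeta=\nu/2$ otherwise. Since $1-e^{-y}\le y^\zeta$, we have $\rho(r)\le Lr^\zeta$ for a constant $L$.

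Budgets will be expressed through the increasing function $H(t)=t\log(e+ed/t)$. For $t>0$, integers $j\ge1$, and $0<\theta\le1$,

$$
H(t)\ge t,\qquad
\binom{d+j}{j}\le e^{H(j)},\qquad
H(\theta t)\le\theta\log(e/\theta)H(t).
\tag{3}
$$

### 2.2 GP Posterior and RKHS Geometry

**Assumption 1.** The kernel is (1), and $\|f\|_{\mathcal H_k}\le B$.

For finite $X\subset\mathcal X$, let $P_X$ be the orthogonal projection onto $\operatorname{span}\{k_x:x\in X\}$. The posterior mean, covariance and standard deviation are

$$
\mu_X=P_Xf,\qquad
c_X(x,y)=\langle(I-P_X)k_x,k_y\rangle_{\mathcal H_k},\qquad
s_X(x)=\sqrt{c_X(x,x)}.
$$

Let $Z_X$ be a continuous centered GP with covariance $c_X$. Its increments have standard deviation at most $\rho(\|x-y\|)$. The error $f-\mu_X$ vanishes on $X$ and has norm at most $B$. Moreover,

$$
|f-\mu_X|\le Bs_X,\qquad
|\mu_X|\le B,\qquad
|f(x)-f(y)|\le B\rho(\|x-y\|).
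\tag{4}
$$

For a kernel $q$ and a finitely supported function $\alpha$, write $q[\alpha]=\sum_{x,y}\alpha(x)\alpha(y)q(x,y)$. The notation $q\preceq q'$ means that $q[\alpha]\le q'[\alpha]$ for all $\alpha$. Orthogonal projection gives

$$
c_X[\alpha]=\min_{\operatorname{supp}\alpha'\subseteq X}k[\alpha-\alpha'].
\tag{5}
$$

### 2.3 GP-TS and GP-CTS

Let $\mathcal F_{n-1}$ be the history before round $n$, with posterior $(\mu_{n-1},c_{n-1},s_{n-1})$. GP-TS draws

$$
G_n=\mu_{n-1}+vZ_n,\qquad Z_n\mid\mathcal F_{n-1}\sim\mathcal{GP}(0,c_{n-1}),
$$

and queries a measurable maximizer $x_n$ of $G_n$ over a decision domain $\mathcal D$. GP-CTS [1] instead maximizes $\min\{G_n,\mu_{n-1}+\overline Bs_{n-1}\}$, where $\overline B\ge B$. We call $s_{n-1}(x_n)$ the innovation of round $n$, and write $\lambda=v\sqrt d/B$ throughout.

All results cover both implementations in the following assumption.

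**Assumption 2.** In the continuous implementation, $\mathcal D=\mathcal X$ and $\gamma=0$. In the discrete implementation, $\mathcal D=\{0,1/J,\ldots,1\}^d$ and $\gamma=\rho(1/J)$, where $J\ge d$ and $\gamma\le d^{-\nu}$. When an accuracy $\epsilon$ is specified, we also require $\gamma\le\epsilon/4$.

Both assumptions are in force from now on. A *subcube of side $r$* is a vertex set $S=\prod_i\{a_i,a_i+r\}\subseteq\mathcal D$, and $\langle g\rangle_S$ is the average of $g$ over $S$. The admissible sides are all $r\in(0,1]$ in the continuous case, and the multiples of $1/J$ among them in the discrete case. For every $z\in\mathcal X$ and admissible $r$, some subcube of side $r$ has $z$ in its convex hull, and hence lies in $\mathcal B(z,r)$.

### 2.4 Gaussian Tools

We use four standard facts about a continuous centered Gaussian process $Y$ on a compact set [14, 15].

- **Sudakov–Fernique.** Increasing the variances of all increments does not decrease $\mathbb E\max Y$.
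- **Sudakov.** If $M$ values of $Y$ have pairwise $L^2$ distances at least $\delta$, then $\mathbb E\max Y\ge c\delta\sqrt{\log M}$.
- **Dudley.** We have $\mathbb E\max Y\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N(\eta)$ is the covering number in the $L^2$ distance.
- **Concentration.** If all variances are at most $\sigma^2$, then $\mathbb P(|\max Y-\mathbb E\max Y|\ge u)\le2e^{-u^2/(2\sigma^2)}$.

Also, $\mathcal B(z,r)$ is covered by $(1+2r/\eta)^d$ balls of radius $\eta$ with centers in it.

## 3 Regret Upper Bound of GP-TS

### 3.1 Optimism from Overshoot

The product of any function with a function vanishing on the data still vanishes on the data. The first lemma turns this into a lower bound on the posterior covariance, valid for every design.

**Lemma 1 (A prior path inside the posterior).** Let $X$ be finite, and let $u$ vanish on $X$ with $\|u\|_{\mathcal H_k}\le1$. Then

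$$
2^{-\nu-2}u(x)u(y)k(x,y)\preceq c_X(x,y).
\tag{6}
$$

Put $A=\sqrt{2^{\nu+3}\pi}$. For every subcube $S$ of side $r$ and every $g:S\to\mathbb R$,

$$
\mathbb E\max_S(g+vZ_X)\ge\langle g\rangle_S+\frac{v\sqrt d\,\rho(r)}{A}\,|\langle u\rangle_S|.
\tag{7}
$$

*Proof.* For $0<y\le t/2$, formula (1) gives $\phi(t-y)\le2^{\nu+1}\phi(t)$. Therefore

$$
(\phi*\phi)(t)=2\int_0^{t/2}\phi(y)\phi(t-y)\,dy\le2^{\nu+2}\phi(t).
$$

Since $k^tk^{t'}=k^{t+t'}$, the pointwise product $k\cdot k$ has mixing density $\phi*\phi$. Hence $k\cdot k\preceq2^{\nu+2}k$.

Let $q$ be the left side of (6). The Cauchy–Schwarz inequality gives $u(x)u(y)\preceq k(x,y)$, so the Schur product theorem yields $q\preceq k$. If $\alpha'$ is supported on $X$, then

$$
q[\alpha]=q[\alpha-\alpha']\le k[\alpha-\alpha'],
$$

because $u$ vanishes on $X$. Minimizing as in (5) proves (6).

For (7), replace $u$ by $-u$ if necessary so that $\langle u\rangle_S\ge0$. By (6), we can realize $Z_X$ on $S$ as

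$$
Z_X=2^{-1-\nu/2}u\,\Xi+Y,
$$

where $\Xi\sim\mathcal{GP}(0,k)$ and $Y$ is an independent centered Gaussian vector.

Let $\hat x$ be the almost surely unique maximizer of $\Xi$ on $S$. Coordinate reflections act transitively on $S$ and preserve the law of $\Xi$. Thus $\hat x$ is uniform on $S$ and independent of $\max_S\Xi$. Evaluating at $\hat x$ gives

$$
\mathbb E\max_S(g+vZ_X)\ge\langle g\rangle_S+2^{-1-\nu/2}v\,\langle u\rangle_S\,\mathbb E\max_S\Xi.
$$

Label the vertices by $\varepsilon\in\{-1,1\}^d$. If two vertices differ in $hd$ coordinates, the increment of $\Xi$ has variance $\rho(r\sqrt h)^2\ge h\rho(r)^2$ by (2). The right side is the increment variance of $\frac{\rho(r)}{2\sqrt d}\sum_i\xi_i\varepsilon_i$, with independent standard normal $\xi_i$. Sudakov–Fernique gives $\mathbb E\max_S\Xi\ge\rho(r)\sqrt{d/(2\pi)}$, which proves (7). ∎

Taking $u$ proportional to the prediction error, the overshoot in (7) compensates for that error, whatever its size.

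**Lemma 2 (Optimism in expectation).** If $\lambda\ge A/\rho(1)$, then for every history,

$$
\mathbb E[G_n(x_n)\mid\mathcal F_{n-1}]\ge f^*-B(A/\lambda+\gamma).
$$

*Proof.* Let $r$ be the smallest admissible side with $\rho(r)\ge A/\lambda$. By (2), $\rho(r)\le A/\lambda+\gamma$. Choose a subcube $S\subseteq\mathcal B(x^*,r)$ of side $r$. Apply (7) with $g=\mu_{n-1}$ and $u=(f-\mu_{n-1})/B$ to obtain

$$
\mathbb E[G_n(x_n)\mid\mathcal F_{n-1}]
\ge\langle\mu_{n-1}\rangle_S+|\langle f-\mu_{n-1}\rangle_S|
\ge\langle f\rangle_S
\ge f^*-B\rho(r).\qquad∎
$$

### 3.2 Innovations and Gaussian Envelopes

The next two lemmas, proved in Appendix A, are counterparts of tools from [1, 3] with explicit dependence on $d$.

**Lemma 3 (Local innovation count).** There is a constant $C_w\ge1$ with the following property. Let $j>\nu$ be an integer, $0<r\le1$, and $C_w(r^2/j)^{\nu/2}\le\delta\le1$. For every query sequence and every $z\in\mathcal X$,

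$$
\#\{n:x_n\in\mathcal B(z,r),\ s_{n-1}(x_n)>\delta\}
\le e^{H(j)}\log_2(4e/\delta^2).
$$

**Lemma 4 (Residual envelope).** For $0<\sigma\le1$, let $M_n=\max_{\mathcal X}Z_n/(s_{n-1}+\sigma)$. There is a constant $C_e$ such that, with $R_\sigma=C_e\sqrt{d\log(e/\sigma)}$,

$$
\mathbb E[M_n^2\mid\mathcal F_{n-1}]\le R_\sigma^2,\qquad
\mathbb P(M_n>R_\sigma\mid\mathcal F_{n-1})\le e^{-d}.
$$

### 3.3 Upper Bound for Both Implementations

**Theorem 1 (Dimension-explicit upper bound).** Run GP-TS with any $v>0$. If $j>\nu$ is an integer and $\log N\ge2H(j)$, then

$$
\mathbb E_f[r_N^{\mathrm{best}}]\le\mathbb E_f[r_N^{\mathrm{avg}}]
\le B\left[\frac A\lambda+\gamma+C\bigl(1+\lambda\sqrt{\log(ej)}\bigr)j^{-\nu/2}\right].
\tag{8}
$$

*Proof.* If $\lambda<A/\rho(1)$, the claim follows from $f^*-f\le B\rho(1)$. Otherwise, put $\sigma=j^{-\nu/2}$ and $\iota_n=s_{n-1}(x_n)$. Lemma 2 and (4) give

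$$
\mathbb E[f^*-f(x_n)]
\le B(A/\lambda+\gamma)+\mathbb E\bigl[B\iota_n+vM_n(\iota_n+\sigma)\bigr].
\tag{9}
$$

If $C_w\sigma\le1$, apply Lemma 3 with $r=1$ and $\delta=C_w\sigma$. Since $\iota_n\le1$ and $H(j)\ge j$,

$$
\frac1N\sum_{n\le N}\iota_n^2\le C_w^2\sigma^2+Ce^{-j}\log(ej)\le C\sigma^2.
$$

This bound is trivial if $C_w\sigma>1$. Average (9) over $n$, and apply Cauchy–Schwarz and Lemma 4. The last term contributes at most $C(B+vR_\sigma)\sigma$, which gives (8). ∎

**Corollary 1 (Polynomial complexity).** Let $d\ge2$, $0<\epsilon\le1$, and $\lambda\ge4A/\epsilon$. Both expected regrets are at most $\epsilon B$, uniformly over the RKHS ball, whenever

$$
\log N\ge C\bigl[(\lambda/\epsilon)^2\log(\lambda/\epsilon)\bigr]^{1/\nu}\log d.
$$

In particular, with $v=4AB/(\epsilon\sqrt d)$, a budget of $d^{\,C(\epsilon^{-4}\log(e/\epsilon))^{1/\nu}}$ suffices.

*Proof.* Take $j=\lceil C'[(\lambda/\epsilon)^2\log(\lambda/\epsilon)]^{1/\nu}\rceil$ with $C'$ sufficiently large. The three terms in the bracket of (8) are then at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. Finally, $H(j)\le4j\log d$. ∎

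**Remark 1 (Meaning of the deflated scale).** For $\nu>1$, the objective is $BL/\sqrt d$-Lipschitz in the Euclidean norm. By the Poincaré inequality on the cube, its standard deviation at a uniform point is $O(B/\sqrt d)$. The efficient scale matches this bound on the spread of the values, which is much smaller than $B$.

## 4 Regret Lower Bound of GP-TS

We show that while the overshoot exceeds a multiple of $B$, almost every query has a large innovation. By Lemma 3, a small ball can contain only a small share of such queries.

### 4.1 Two Key Lemmas

Define $w(X)=\mathbb E\max_{\mathcal D}Z_X$. Both lemmas are proved in Appendix B.

**Lemma 5 (Persistent overshoot).** There are constants $c_o>0$ and $T_0\ge e$ such that, whenever $T_0\le T\le d$ and $|X|\le e^{H(T)/240}$,

$$
w(X)\ge c_oT^{-\nu/2}\sqrt{d\log T}.
$$

*Proof sketch.* The data explain almost none of the variance of the components $k^t$, $t\in[T,2T]$, at a typical point. This leaves $T^{d/4}$ well-separated residual values, and Sudakov's inequality applies.

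**Lemma 6 (Concentration of overshoot).** Under the conditions of Lemma 5,

$$
\max_{\mathcal X}s_X^2\le Cw(X)/\sqrt d.
$$

Consequently, the maximum of $Z_X$ over any fixed nonempty compact subset of $\mathcal X$ lies within $w(X)/8$ of its expectation, except with probability $2e^{-cw(X)\sqrt d}$.

*Proof sketch.* By Lemma 1, a large posterior variance at one point creates overshoot on a subcube around it.

We next fix the range in which overshoot dominates the objective. Put $c_1=\min\{1,c_o/(4C_e\sqrt{1+\nu})\}$. Enlarge $T_0$ so that $T_0\ge e^{1/\nu}$ and $T_0^{-\nu/2}<c_1$. Choose $c_*\in(0,1]$ with $c_oc_*^{-\nu/2}\ge8\sqrt\nu$, and define

$$
T(\Lambda)=\min\bigl\{d,\ c_*(\Lambda^2\log\Lambda)^{1/\nu}\bigr\}.
$$

There is a constant $\Lambda_0$ such that $\Lambda_0\le\Lambda\le\sqrt d$ implies $T(\Lambda)\ge T_0$ and

$$
c_oT^{-\nu/2}\sqrt{\log T}\ge8/\Lambda
\qquad\text{for }T_0\le T\le T(\Lambda).
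\tag{10}
$$

Indeed, the left side decreases in $T$. It therefore suffices to substitute $c_*(\Lambda^2\log\Lambda)^{1/\nu}$, which exceeds $\Lambda^{1/\nu}$ for large $\Lambda$.

If $\nu>1$, enlarging $\Lambda_0$ also gives $T(\Lambda)\le d^{(1+1/\nu)/2}$, and hence

$$
H(T(\Lambda))\asymp(\Lambda^2\log\Lambda)^{1/\nu}\log d.
\tag{11}
$$

**Proposition 1 (One round of GP-TS).** Let $\Lambda_0\le\Lambda\le\lambda\le\sqrt d$, $T_0\le T\le T(\Lambda)$, and $\log n\le H(T)/240$. There is a constant $c_2>0$ such that each of the following fails with conditional probability at most $Ce^{-c\sqrt d}$ given $\mathcal F_{n-1}$.

(a) $s_{n-1}(x_n)>c_1T^{-\nu/2}$.

(b) $x_n\notin\mathcal B(z,r)$, where the ball is fixed and $r^\zeta\le c_2T^{-\nu/2}\sqrt{\log T}$.

*Proof.* Write $w=w(\{x_1,\ldots,x_{n-1}\})$. Lemma 5 and (10) give $w\ge8\sqrt d/\Lambda$. Thus $w\ge8$ and $vw\ge8B$. Since $x_n$ maximizes $G_n$ and $|\mu_{n-1}|\le B$, Lemma 6 yields

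$$
Z_n(x_n)\ge\max_{\mathcal D}Z_n-\frac{2B}{v}\ge\frac{7w}{8}-\frac w4>\frac w2,
\tag{12}
$$

except with probability $2e^{-c\sqrt d}$.

For (a), combine (12) with Lemma 4 at $\sigma=T^{-\nu}$. Outside a further event of probability $e^{-d}$,

$$
s_{n-1}(x_n)+T^{-\nu}\ge\frac{w}{2C_e\sqrt{d(1+\nu\log T)}}\ge2c_1T^{-\nu/2}.
$$

The choice of $T_0$ gives (a).

For (b), Dudley's inequality gives

$$
\mathbb E\Bigl[\max_{\mathcal B(z,r)}Z_n\Bigm|\mathcal F_{n-1}\Bigr]
\le CLr^\zeta\sqrt d\int_0^1\sqrt{\log(1+2y^{-1/\zeta})}\,dy.
$$

For small enough $c_2$, this is at most $w/4$ by Lemma 5. Lemma 6 then bounds the maximum over the ball by $3w/8$, except with probability $2e^{-c\sqrt d}$. Together with (12), this proves (b). ∎

### 4.2 Lower Bound and Sharp Complexity

**Theorem 2 (Dispersion of the queries).** There are constants $\lambda_0,r_0,\epsilon_0>0$ with the following property. Suppose that $\lambda_0\le\lambda\le\sqrt d$ and $\log N\le H(T(\lambda))/240$. For every objective in the RKHS ball and every $z\in\mathcal X$, GP-TS satisfies

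$$
\frac1N\sum_{n=1}^N\mathbb P_f\bigl(x_n\in\mathcal B(z,r_0)\bigr)\le\frac1d.
\tag{13}
$$

In particular, $\mathbb E_f[r_N^{\mathrm{avg}}]\ge2\epsilon_0B$ for each objective $f=Bk_z$.

*Proof.* Choose $\eta\in(0,1/2)$ and then $T_1\ge T_0$ such that

$$
2\eta\log\frac{e}{2\eta}\le\frac1{960},\qquad
\eta T_1\ge\nu+1,\qquad
\frac{T_1}{\log(eT_1)}\ge960.
$$

Choose $r_0\in(0,1]$ such that

$$
r_0^\zeta\le c_2T_1^{-\nu/2},\qquad
C_w(r_0^2/\eta)^{\nu/2}\le c_1.
$$

Take $\lambda_0\ge\Lambda_0$ large enough that $T(\lambda)\ge T_1$. Since $d\ge\lambda_0^2$, enlarging $\lambda_0$ also lets us assume that $d$ is large. We apply Proposition 1 with $\Lambda=\lambda$.

If $\log N\le H(T_1)/240$, part (b) with $T=T_1$ proves (13).

Otherwise, define $T\in(T_1,T(\lambda)]$ by $H(T)=240\log N$, and let $j=\lceil\eta T\rceil\le2\eta T$. By (3), $e^{H(j)}\le N^{1/4}$ and $T\le240\log N$. Apply Lemma 3 with $\delta=c_1T^{-\nu/2}$. The number of queries in $\mathcal B(z,r_0)$ that satisfy part (a) is at most

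$$
CN^{1/4}\log T\le C\sqrt N.
$$

Furthermore, $N\ge d^4$, because

$$
H(T_1)\ge T_1\log(ed/T_1)\ge\frac{T_1\log(ed)}{\log(eT_1)}\ge960\log d.
$$

The left side of (13) is thus at most $Cd^{-2}+Ce^{-c\sqrt d}\le1/d$.

For $f=Bk_z$, we have $f^*-f(x)=B\rho(\|x-z\|)^2/2$. The last claim follows with $\epsilon_0=\rho(r_0)^2/8$. ∎

Let $N_\epsilon$ be the least $N$ for which GP-TS satisfies $\sup_{\|f\|_{\mathcal H_k}\le B}\mathbb E_f[r_N^{\mathrm{avg}}]\le\epsilon B$.

**Corollary 2 (Sharp evaluation complexity).** Fix $0<\epsilon\le\epsilon_0$. If $\nu>1$, then uniformly over $\max\{\lambda_0,4A/\epsilon\}\le\lambda\le\sqrt d$,

$$
\log N_\epsilon=\Theta\bigl((\lambda^2\log\lambda)^{1/\nu}\log d\bigr),
$$

with constants depending only on $\nu,\ell,\epsilon$. If $\nu\le1$ and $v=B$, then $N_\epsilon\ge e^{d/240}$ for all large $d$.

*Proof.* For $\nu>1$, combine Corollary 1, Theorem 2 and (11). For $\nu\le1$ and large $d$, we have $T(\sqrt d)=d$ and $H(d)\ge d$, so Theorem 2 applies. ∎

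## 5 Best-Query Separation between GP-TS and GP-CTS

A large average regret is compatible with one excellent query. We now rule this out at higher accuracy, for every objective satisfying the following condition.

**Assumption 3 (Quadratic growth).** For a fixed $\kappa\in(0,1]$ and all $x\in\mathcal X$,

$$
f^*-f(x)\ge\kappa B\|x-x^*\|^2.
$$

By (2), every $Bk_z$ satisfies this with $\kappa=\rho(1)^2/2$. Define $\tau_\epsilon=\min\{N:r_N^{\mathrm{best}}\le\epsilon B\}$.

**Theorem 3 (Best-query complexity).** Let $\nu>2$, $v=B$, and $b\ge1$, and let $f$ satisfy Assumption 3. There are constants $c,C,m_0>0$, depending only on $\nu,\ell,\kappa,b,\overline B/B$, with the following property. If $m=\min\{d,1/\epsilon\}\ge m_0$, each statement below holds with probability at least $1-Ce^{-c\sqrt d}$.

(i) GP-TS satisfies $\log\tau_\epsilon\ge c(m\log m)^{1/\nu}\log d$.

(ii) If $\epsilon\ge d^{-b}$, GP-TS satisfies $\log\tau_\epsilon\le C(d\log d)^{1/\nu}\log d$.

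(iii) GP-CTS satisfies $\tau_\epsilon\le d^C\log^2(1/\epsilon)$.

In particular, for $d^{-b}\le\epsilon\le1/d$,

$$
\tau_\epsilon^{\mathrm{TS}}=\exp\Bigl(\Theta\bigl(d^{1/\nu}(\log d)^{1+1/\nu}\bigr)\Bigr),
\qquad
\tau_\epsilon^{\mathrm{CTS}}=d^{O(1)}.
$$

*Proof.* *Step 1. Lower bound.* Every point with regret at most $\epsilon B$ lies in $\mathcal B(x^*,r)$, where $r=(\kappa m)^{-1/2}$. Take $\Lambda=c'\sqrt m$ and $T=T(\Lambda)$, with $c'=\min\{1,8c_2\sqrt\kappa/c_o\}$. For large $m_0$, we have $\Lambda\ge\Lambda_0$. Since $\zeta=1$, inequality (10) shows that Proposition 1(b) applies to this ball.

Take a union bound over $n\le e^{H(T)/240}$. By (11),

$$
H(T)\asymp(m\log m)^{1/\nu}\log d=o(\sqrt d),
$$

because $\nu>2$. The total failure probability is at most $Ce^{-c\sqrt d}$, which proves (i).

*Step 2. Optimistic rounds.* This step follows [1]. Let $x^\dagger$ maximize $f$ over $\mathcal D$, so that $f(x^\dagger)\ge f^*-\epsilon B/4$. Call round $n$ optimistic if $G_n(x^\dagger)\ge f(x^\dagger)$. By (4), this has conditional probability at least $p=\Phi(-1)$. By the conditional Chernoff bound [1, Lemma 2], at least $pN/2$ of the first $N$ rounds are optimistic, except with probability $e^{-pN/8}$.

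Consider an optimistic round with $\Delta_n:=f^*-f(x_n)>\epsilon B$. For GP-CTS, the cap dominates $f$, so the capped sample at $x^\dagger$ is still at least $f(x^\dagger)$. The selection rule and (4) give

$$
\Delta_n\le\epsilon B/4+(B+\overline B)s_{n-1}(x_n).
$$

For GP-TS, use Lemma 4 with $\sigma=d^{-b-1}$. Except with probability $Ne^{-d}$, every such round $n\le N$ satisfies

$$
\Delta_n\le\epsilon B/4+B(1+R_\sigma)s_{n-1}(x_n)+BR_\sigma\sigma.
$$

Under the condition in (ii), the last term is at most $\epsilon B/4$ for large $d$. In both cases,

$$
\epsilon B<\Delta_n\le qB\,s_{n-1}(x_n),
\tag{14}
$$

where $q=2(1+\overline B/B)$ for GP-CTS and $q=2(1+R_\sigma)=O(\sqrt{d\log d})$ for GP-TS.

*Step 3. Counting.* Let $j$ be the least integer exceeding $\max\{\nu,(2C_wq/\kappa)^{2/\nu}\}$. For $y=2^i\epsilon<2$ with $i\ge0$, consider the rounds satisfying (14) and $yB<\Delta_n\le2yB$. Their queries lie in $\mathcal B(x^*,r)$ with $r^2=\min\{1,2y/\kappa\}$, and their innovations exceed $y/q$. Since $r^\nu\le r^2$,

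$$
C_w(r^2/j)^{\nu/2}\le y/q\le1.
$$

Apply Lemma 3 and sum over $i$. At most $Q=Ce^{H(j)}\log^2(q/\epsilon)$ rounds satisfy (14).

Take $N=\lceil2(Q+d)/p\rceil$. On the events of Step 2 there are more than $Q$ optimistic rounds, so one of them has regret at most $\epsilon B$.

For GP-CTS, $j$ is constant, which proves (iii). For GP-TS, $j=O((d\log d)^{1/\nu})$, so $\log N=O((d\log d)^{1/\nu}\log d)=o(d)$. The failure probability is at most $e^{-d/4}+Ne^{-d}$, which proves (ii). ∎

**Remark 2 (The Matérn-5/2 kernel).** In dimension one, the cap improves the worst-case regret by a factor $\sqrt{\log N}$ [1]. In dimension $d$, under quadratic growth, it reduces the budget for accuracy $B/d$ from $\exp(\Theta(d^{2/5}(\log d)^{7/5}))$ to a polynomial.

## 6 Conclusions

Gaussian overshoot determines the high-dimensional behavior of GP-TS. At the scale $B/\sqrt d$, it supplies the optimism that a single point cannot, and GP-TS is polynomial at each fixed accuracy. At the scale $B$, it keeps the queries dispersed for at least stretched-exponentially many rounds. Corollary 2 gives the exact order of the logarithm of the budget between these two scales.

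The results count evaluations and assume exact maximization, and the constants in the lower bounds are large. Three questions remain open.

- Our stretched-exponential lower bound at constant accuracy concerns average regret. For the best query, we obtain such a bound only at polynomially small accuracy.
- We do not determine the optimal dependence on $\epsilon$ in Corollary 1.
- We do not determine the behavior of GP-TS when $v=o(B/\sqrt d)$.

## Appendix A. Proofs for Section 3

### A.1 Lemma 3: Local Innovation Count

*Step 1. Approximation of features.* Let $t\sim\phi$ and $\xi\sim\mathcal N(0,I_d)$ be independent, and put $\omega=\sqrt{2t/d}\,\xi$. By (1), the elements $\Psi(x)=e^{i\omega\cdot(x-z)}$ of complex $L^2$ have inner products $k(x,y)$.

Set $T=j/(4er^2)$. Let $V$ be spanned by the monomials in $\omega$ of degree less than $j$, each multiplied by $\mathbf 1\{t\le T\}$. Then $\dim V\le m:=\binom{d+j}{j}$.

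Let $x\in\mathcal B(z,r)$. Given $t$, the variable $\omega\cdot(x-z)$ is centered Gaussian with variance at most $2tr^2$. The Taylor remainder of $e^{iy}$ after degree $j-1$ has modulus at most $|y|^j/j!$. Its conditional second moment is therefore at most

$$
\frac{(2tr^2)^j(2j-1)!!}{(j!)^2}\le\frac{(4tr^2)^j}{j!}\le(t/T)^j.
$$

Consequently,

$$
\operatorname{dist}(\Psi(x),V)^2
\le\int_0^T(t/T)^j\phi(t)\,dt+\int_T^\infty\phi(t)\,dt
\le\frac{a^\nu}{\Gamma(\nu)}\Bigl(\frac1{j-\nu}+\frac1\nu\Bigr)T^{-\nu}.
$$

Since $j\ge\lfloor\nu\rfloor+1$, this is at most $\delta^2/4$ for a suitable $C_w$.

*Step 2. Determinant.* Take $M>m$ of the counted queries. Let $K$ be their Gram matrix, with eigenvalues $\beta_1\ge\cdots\ge\beta_M$. Removing the other observations only increases the innovations, so Gram–Schmidt gives $\det K>\delta^{2M}$.

Put $\eta=\delta/2$. We have $\sum_i\beta_i=M$. Step 1 and Ky Fan's maximum principle give $\sum_{i>m}\beta_i\le M\eta^2$. Apply the arithmetic–geometric mean inequality to the first $m$ factors below, and $y\le e^{y-1}$ to the others:

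$$
4^M<\prod_{i=1}^M\frac{\beta_i}{\eta^2}\le\Bigl(\frac{M}{m\eta^2}\Bigr)^me^m.
$$

Since $M/m\le2^{M/m}$, it follows that $M\le m\log_2(4e/\delta^2)$. The same bound is trivial when $M\le m$. Now use (3). ∎

### A.2 Lemma 4: Residual Envelope

Condition on the history. The process $Z_n/(s_{n-1}+\sigma)$ has variances at most one. On a Hilbert space, the map $h\mapsto h/(\|h\|+\sigma)$ is $2/\sigma$-Lipschitz. The increments of the process therefore have standard deviation at most $2L\|x-y\|^\zeta/\sigma$. Its $L^2$ diameter is at most $2$, and

$$
\log\mathcal N(\eta)\le d\log\Bigl(1+2\bigl(2L/(\sigma\eta)\bigr)^{1/\zeta}\Bigr).
$$

Dudley's inequality gives $0\le\mathbb EM_n\le C\sqrt{d\log(e/\sigma)}$. Concentration gives $\operatorname{Var}M_n\le4$ and $\mathbb P(M_n>\mathbb EM_n+2\sqrt d)\le2e^{-2d}\le e^{-d}$. Both claims follow. ∎

## Appendix B. Proofs for Section 4

### B.1 Lemma 5: Persistent Overshoot

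Let $U$ be uniform on $\mathcal D$. For $t\in[T,2T]$, let $P^t$ be the projection onto $\operatorname{span}\{k_x^t:x\in X\}$ in the RKHS of $k^t$, whose norm we write as $\|\cdot\|_t$.

*Step 1. Explained variance.* The kernel $k^t$ and the law of $U$ are products over coordinates. Hence $\mathbb E[k_U^t\otimes k_U^t]=\Sigma^{\otimes d}$ for a positive operator $\Sigma$ of trace one.

If $U'$ is an independent copy of $U$, then $\mathbb E(U_1-U_1')^2\ge1/6$ in both implementations. Since $t/d\le2$ and $e^{-y}\le1-y/5$ on $[0,4]$,

$$
\operatorname{tr}\Sigma^2=\mathbb E\,e^{-2(t/d)(U_1-U_1')^2}\le1-\frac{t}{15d}.
$$

Every eigenvalue of $\Sigma$ is thus at most $1-\theta$, where $\theta=T/(30d)$. The eigenvalue sequence is therefore majorized by $(1-\theta,\theta,0,\ldots)$. For $p=1+1/\log(1/\theta)\le2$, convexity gives

$$
\operatorname{tr}\Sigma^p\le(1-\theta)^p+\theta^p\le1-\theta+\theta/e\le e^{-\theta/2}.
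$$

The rank of $P^t$ is at most $e^{H(T)/240}$, and $H(T)\le T\log(1/\theta)$. Hölder's inequality for traces yields

$$
\mathbb E\|P^tk_U^t\|_t^2
=\operatorname{tr}(P^t\Sigma^{\otimes d})
\le e^{(1-1/p)H(T)/240}\,e^{-\theta d/(2p)}
\le e^{-T/240}.
$$

*Step 2. Separated residuals.* Let $\bar\phi$ be $\phi$ restricted to $[T,2T]$ and normalized. The normalizing mass is at least $cT^{-\nu}$. Define

$$
\mathcal S=\Bigl\{x\in\mathcal D:\int\|P^tk_x^t\|_t^2\,\bar\phi(t)\,dt\le\tfrac1{16}\Bigr\}.
$$

For large $T_0$, Step 1 and Markov's inequality give $\mathbb P(U\in\mathcal S)\ge1/2$.

Let $x,y\in\mathcal S$ with $\|x-y\|\ge T^{-1/2}$. Insert (1) into (5) and minimize separately for each $t$. This gives

$$
\begin{aligned}
\operatorname{Var}(Z_X(x)-Z_X(y))
&\ge cT^{-\nu}\int\|(I-P^t)(k_x^t-k_y^t)\|_t^2\,\bar\phi(t)\,dt\\
&\ge cT^{-\nu}\bigl[2(1-e^{-1})-\tfrac14\bigr]\ge cT^{-\nu}.
\end{aligned}
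$$

*Step 3. Packing.* For $x\in\mathcal X$, comparison with a Gaussian integral gives

$$
\mathbb Ee^{-T(U_i-x_i)^2}\le\sqrt{\pi/T}+1/J,
$$

where $1/J$ is omitted in the continuous case. Since $J\ge d\ge T$, Markov's inequality yields

$$
\mathbb P(\|U-x\|\le T^{-1/2})
\le e^d\prod_{i=1}^d\mathbb Ee^{-T(U_i-x_i)^2}
\le(8/\sqrt T)^d.
$$

A maximal $T^{-1/2}$-separated subset of $\mathcal S$ therefore has at least $\frac12(\sqrt T/8)^d\ge T^{d/4}$ points, provided $T_0\ge16^4$. Sudakov's inequality and Step 2 finish the proof. ∎

### B.2 Lemma 6: Concentration of Overshoot

Let $s=s_X(z)=\max_{\mathcal X}s_X$. If $s\le4\gamma$, then $s^2\le16d^{-2\nu}\le Cw(X)/\sqrt d$ by Assumption 2 and Lemma 5.

Otherwise, put $u=c_X(\cdot,z)/s$. This function has RKHS norm one, vanishes on $X$, and satisfies $u(z)=s$. Let $r$ be the largest admissible side with $\rho(r)\le s/2$, which exists because $\gamma<s/4$. By (2), either $r=1$ or $\rho(r)\ge s/2-\gamma\ge s/4$. Since $s\le1$, both cases give $\rho(r)\ge cs$.

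On a subcube $S\subseteq\mathcal B(z,r)$ of side $r$, we have $u\ge s-\rho(r)\ge s/2$. Inequality (7) with $g=0$ gives $w(X)\ge cs^2\sqrt d$, which is the first claim.

By concentration, a deviation of size $w(X)/8$ has probability at most

$$
2\exp\Bigl(-\frac{w(X)^2}{128s^2}\Bigr)\le2e^{-cw(X)\sqrt d}.\qquad∎
$$
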